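# Proximal Causal Inference for Longitudinal Studies in Which the Proxy Drives Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for time-varying treatments require proxies of the unmeasured confounders that do not influence treatment. Such proxies are scarce in medical records, where measurements are taken in order to guide treatment. We show that joint treatment effects can be identified nonparametrically without them. We use a single proxy sequence with an unknown error distribution and a sufficiently informative follow-up record. Each treatment may depend on the entire histories of both the proxy and the confounders, and the confounders need not be Markov. Identification comes from the influence that earlier work excludes: a treatment that responds to measurement noise is partly randomized. We give a condition on the observed data distribution that is sufficient for identification and, in the absence of covariates and under regularity conditions, also necessary. For a categorical confounder, it holds for almost every treatment policy if the proxy has more categories than the confounder, and fails if the two numbers are equal. It always fails when treatment ignores the proxy. We also construct a multiply robust, asymptotically normal estimator.

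## 1. Introduction

Joint effects of a time-varying treatment are usually identified by assuming sequential randomization given the measured covariates (Robins, 1986). Proximal causal inference instead regards the covariates as imperfect measurements of the confounders (Miao et al., 2018; Cui et al., 2024; Tchetgen Tchetgen et al., 2024). Ying, Miao, Shi and Tchetgen Tchetgen (2023) developed this approach for longitudinal studies without Markov restrictions. They require two proxy sequences. Treatment-inducing proxies may influence treatment but have no direct effect on the outcome. Outcome-inducing proxies may affect the outcome but must not influence treatment, either when they are measured or at any later visit.

### 1.1 Feedback from the Proxy to Treatment

The last restriction is demanding. In the methotrexate study analyzed by Ying et al. (2023), the number of tender joints is an outcome-inducing proxy. One must therefore believe that, given the patient's underlying condition and the other covariates, the recorded count never affects a prescription. Yet a physician will plausibly use the whole chart, together with impressions that are never recorded. There is then unmeasured confounding and no outcome-inducing proxy.

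The following example shows why this feedback can be useful. Suppose a score is low, intermediate or high with probabilities $(4,4,1)/9$ in remission and $(1,4,4)/9$ in active disease. An intermediate score is equally likely in both states, so a physician who responds to it is responding to a coin toss. The numbers are not special: any two distributions on three points admit a nonzero function with mean zero under both.

The analyst does not know the error probabilities. But if earlier scores are informative about the current state, this function can be found as the one whose value the earlier scores cannot predict. Earlier readings thus locate the noise in the current reading, and this noise perturbs treatment. Readings taken after treatment will allow us to pass from the perturbation to the effect in the whole population.

### 1.2 Related Literature and Our Contributions

Later work on longitudinal proxies retains the exclusion of one sequence from treatment (Zhang and Tchetgen Tchetgen, 2024; Gao et al., 2025). Results for partially observed decision processes and panel data also exclude some measurement from each decision, often through a Markov condition (Hu and Shum, 2012; Deaner, 2018; Tennenholtz et al., 2020; Bennett and Kallus, 2024). Single-proxy methods use a known error mechanism (Kuroki and Pearl, 2014; Vollmer et al., 2026) or a proxy of the potential outcome (Park et al., 2024). Their proxy does not influence treatment either.

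Several ideas that we use have precedents. Eckles et al. (2025) treat measurement error as randomization in regression discontinuity designs, with a known error distribution and one threshold decision. Tien (2023) uses proxies to remove common confounding from the instruments for a point treatment, under restrictions on the outcome or treatment equation. Functions with mean zero in every latent state underlie functional differencing in parametric panel models (Bonhomme, 2012; Bonhomme et al., 2025).

Our outcome bridge is related to instrumental variable g-estimation (Robins, 1994) and to counterfactual mappings (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017). Those methods take the instrument as given, as do Michael et al. (2024) for marginal structural models. The duality between our two bridges follows the theory of linear functionals in inverse problems (Severini and Tripathi, 2012; Kallus et al., 2021).

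To our knowledge, ours is the first nonparametric identification result for joint effects under unmeasured confounding in which every recorded variable may influence every subsequent treatment and no instrument is supplied. The main result, Theorem 2, gives a necessary and sufficient condition. Its converse constructs observationally equivalent causal models, so it applies to all identification strategies in our model. Theorem 3 turns the condition into a sharp threshold for categorical variables, at every length of follow-up.

Our model and that of Ying et al. (2023) are not nested. We drop the outcome-inducing proxies. In exchange, we need a proxy richer than the trait it measures, a treatment that responds to it, and an informative follow-up record.

Section 2 describes the model, Section 3 gives the identification results and Section 4 treats estimation. Section 5 discusses limitations. All proofs are in the appendix.

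## 2. Preliminaries

### 2.1 Notation

Each subject has a baseline record $Z(0)$ and visits $t=1,\dots,K$. At visit $t$ there is an unmeasured state $U(t)$ with measured covariates $X(t)$, then a proxy reading $Z(t)$, then a binary treatment $A(t)$. A follow-up record $F$ is taken after the last treatment. It contains the outcome $Y$, with $E(Y^2)<\infty$, and may contain further readings of the proxy. All variables take values in standard Borel spaces.

Overbars denote histories, with $\bar Z(t)$ starting at $Z(0)$. We observe $(\bar Z,\bar X,\bar A,F)$. Write
$$
C(t)=\{\bar X(t),\bar A(t-1)\},\qquad H(t)=\{C(t),\bar Z(t-1)\},\qquad G(t)=\{H(t),\bar U(t)\}.
$$
Thus $H(t)$ is the observed past and $G(t)$ is the full past just before $Z(t)$ is read.

Fix a regime $\bar a$, and let $I=1\{\bar A=\bar a\}$ and $\psi=E(Y_{\bar a})$. The $L^2$ norm is $\|\cdot\|$. The *noise functions* at visit $t$ are
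$$
\mathcal N_t=\big\{\phi\{Z(t),C(t)\}\in L^2:\ E\{\phi\mid H(t)\}=0\big\}.
$$
Note that $\phi$ cannot depend on $\bar Z(t-1)$, so an ordinary regression residual is generally not a noise function. Let $\mathcal D_t$ be the closed linear span of the products $c\{H(t)\}\phi$, with $c$ bounded and $\phi\in\mathcal N_t$. Put $\mathcal D=\mathcal D_1+\dots+\mathcal D_K$. Finally, let
$$
\mathcal B=\{b(F,\bar X,\bar A)\in L^2:\ Ib=IY\},\qquad
\mathcal B_0=\{b(F,\bar X,\bar A)\in L^2:\ Ib=0\}.
$$
An element of $\mathcal B$ keeps the outcome of subjects who followed $\bar a$ and imputes one for the others. All these sets are determined by the observed data distribution.

### 2.2 Assumptions

**Assumption 1 (Latent Sequential Randomization and Positivity).**

(a) Given $\{G(t),Z(t),A(t)\}$, the law of $\{U(t+1),X(t+1)\}$, or of $F$ if $t=K$, is a kernel $\Gamma_t\{\cdot\mid U(t),\bar X(t),\bar A(t)\}$. Interventions on treatment leave these kernels and the law of $\{Z(0),U(1),X(1)\}$ unchanged.

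(b) For some $\eta>0$, $P\{A(t)=a\mid G(t)\}\ge\eta$ for $a=0,1$ and all $t$.

The proxy therefore affects the patient only through treatment. Measured variables with direct effects belong in $X$. Part (a) is not a Markov restriction, since $U(t)$ may contain the entire history of the confounders. Treatment may depend on all of $\{G(t),Z(t)\}$.

**Assumption 2 (Recognizable Noise).** For every $t$ and $\phi\in\mathcal N_t$, $E\{\phi\mid G(t)\}=0$.

This follows from a familiar completeness condition.

**Lemma 1.** *Suppose that for each $t$ there is a latent trait $M(t)$ with $Z(t)\perp G(t)\mid M(t),C(t)$. Suppose also that, for square-integrable $\nu$,*
$$
E[\nu\{M(t),C(t)\}\mid H(t)]=0\quad\text{implies}\quad\nu=0 .
$$
*Then Assumption 2 holds.*

The error distribution may change with time, covariates and past treatment. The trait may include a persistent reporting error, so errors need not be serially independent.

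Our third assumption concerns the follow-up record. For a function $\beta$ of $\{U(t+1),C(t+1)\}$, or of $(F,\bar X,\bar A)$ if $t=K$, write
$$
\Gamma_t\beta=E\{\beta\mid G(t),Z(t),A(t)\}.
$$
This is a function of $\{U(t),C(t),A(t)\}$. Starting from $\beta_{K+1}=b(F,\bar X,\bar A)$, call $b$ *neutral* if, successively for $t=K,\dots,1$,
$$
\beta_t=\Gamma_t\beta_{t+1}\quad\text{does not depend on }A(t). \tag{1}
$$
In words, no treatment changes the mean of $b$ in any latent state.

**Assumption 3 (Informative Follow-up).** Some $b^*\in\mathcal B$ is neutral.

This is the counterpart of assuming that a latent outcome bridge exists (Kallus et al., 2021), with a record taken after treatment in place of an outcome-inducing proxy.

**Lemma 2.** *Under Assumption 1, Assumption 3 holds if all variables are categorical and*

(R) *for every $t$, $\bar x(t)$ and $\bar a'(t)$, the distributions $\Gamma_t\{\cdot\mid u,\bar x(t),\bar a'(t)\}$, indexed by $u$, are linearly independent.*

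Condition (R) says that each latent state leaves a trace in the next one, and the last leaves a trace in $F$. It allows the latent state to modify treatment effects. If $U(t)$ is the whole latent history, (R) is automatic for $t<K$. Let $\mathcal M$ be the model defined by Assumptions 1–3.

## 3. Proximal Causal Identification with Feedback

### 3.1 Identification via an Outcome Bridge Function

An *outcome bridge* is a function $b\in\mathcal B$ such that
$$
E(bD)=0\quad\text{for all }D\in\mathcal D. \tag{2}
$$
It imputes the missing outcomes so that they are uncorrelated with the noise at every visit. Equation (2) is one linear equation for the whole study, and its unknown does not involve $\bar Z$.

**Assumption 4 (Treatment Responds to Noise).** For every $t$ and square-integrable $\nu\{U(t),C(t)\}$, if $E\{\nu A(t)D\}=0$ for all $D\in\mathcal D_t$, then $\nu=0$.

**Theorem 1.** *Under Assumptions 1, 2 and 4, every outcome bridge $b$ is neutral, and*
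$$
E\{Y_{\bar a}\mid X(1)\}=E\{b\mid X(1)\}.
$$

Assumption 3 is not imposed here. It follows once the observed data equation (2) has a solution. Applying the theorem to each regime identifies a marginal structural mean model.

**Example 1.** The assumptions are compatible with continuous confounders that modify treatment effects. Suppose there are no covariates, and let
$$
Z(0)=U(1)+e_0,\qquad Z(t)=\{U(t)+e_t,\ U(t)+e_t'\},
$$
$$
U(t+1)=\alpha_t\{\bar A(t)\}+\theta_t\{\bar A(t)\}U(t)+e_t'',\qquad F=Y=U(K+1).
$$
Here $U(1)$ and all errors are independent standard normal, and $\theta_t$ never vanishes. Let $\sigma_t$ be the sign of the difference between the two readings in $Z(t)$. Let the probability of treatment be $\pi_t+\lambda\sigma_t$, with $0<\lambda<1/3$. The term $\pi_t\in[1/3,2/3]$ is any function of $\bar U(t)$, $\bar A(t-1)$, $Z(0)$ and the sums of the paired readings so far. Then Assumptions 1–4 hold.

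### 3.2 Identification via a Treatment Bridge Function

The orthogonal projection onto $\mathcal B_0$ is
$$
\Pi q=(1-I)\,E(q\mid F,\bar X,\bar A).
$$
A *treatment bridge* is a weight $q=1+D$, with $D\in\mathcal D$, such that $\Pi q=0$. This possibly negative weight alters only the measurement noise, and does so in such a way that subjects who depart from $\bar a$ cancel out. Define
$$
\delta=\inf_{D\in\mathcal D}\|\Pi(1+D)\|, \tag{3}
$$
which depends only on the observed data distribution.

For the converse we use a regularity condition.

(B) There are no covariates $X$. The conditional laws of $Z(0)$ given $U(1)$, of $\{Z(t),A(t)\}$ given $G(t)$, and of $F$ given $\{U(K),\bar A\}$ have densities, with respect to fixed probability measures, that are bounded away from zero and infinity. Moreover, $E\{Y_{\bar a}\mid U(1)\}$ is not constant.

For categorical variables, the density condition holds when the conditional probabilities are positive.

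**Theorem 2.** *Consider a law in $\mathcal M$.*

*(a) For every $D\in\mathcal D$,*
$$
\big|E\{(1+D)IY\}-\psi\big|\le\|b^*\|\,\|\Pi(1+D)\|. \tag{4}
$$
*If $\delta=0$, then $\psi$ is identified in $\mathcal M$. It equals the limit of $E\{(1+D)IY\}$ along any minimizing sequence in (3). It also equals $E(b)$ for every outcome bridge $b$, and $E(qIY)$ for every treatment bridge $q$.*

*(b) If (B) holds, then for all sufficiently small $|\varepsilon|$ there is a law in $\mathcal M$ with the same observed data distribution and with*
$$
E(Y_{\bar a})=\psi+\varepsilon\delta^2 .
$$
*This law has the same latent state spaces and the same kernels $\Gamma_1,\dots,\Gamma_{K-1}$.*

*Consequently, under (B), $\psi$ is identified in $\mathcal M$ if and only if $\delta=0$.*

Assumption 4 implies $\delta=0$, as shown in Appendix A.3.

**Remark 1.** Feedback is necessary. Suppose the first decision ignores the current reading, so that $A(1)\perp Z(1)\mid G(1)$. Then $1\{A(1)\ne a(1)\}$ lies in $\mathcal B_0$ and is orthogonal to $\mathcal D$. The Cauchy–Schwarz inequality gives
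$$
\delta^2\ge P\{A(1)\neq a(1)\}>0 .
$$
Thus a law satisfying (B) under which the proxy is a valid negative control outcome is never identified in $\mathcal M$. Methods for that case must add an assumption, such as the exclusion restriction itself.

### 3.3 Categorical Variables

We now determine how often $\delta=0$. Suppose there are no covariates. Let $Z(0)$ have $m_0$ categories, each later $Z(t)$ have $m$, and $U(t)$ have $d_t$. Fix every part of the data generating process except treatment, subject to the following conditions.

1. Given $G(t)$, the reading $Z(t)$ has law $\kappa_t\{\cdot\mid M(t)\}$, where $M(t)$ is a function of $U(t)$ with $d$ values. The $d\times m$ matrix $\kappa_t$ has positive entries and rank $d$.
2. Condition (R) holds. The kernel $\Gamma_K$ and the law of $\{Z(0),U(1)\}$ have positive entries.
3. Under each static regime, every value of $U(t)$ has positive probability, and the joint probability matrix of $M(t)$ and $\bar Z(t-1)$ has rank $d$.
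4. For all $t$, $d_t\le d_1m^{t-1}$.

A *policy* is an array of probabilities $P\{A(t)=1\mid G(t),Z(t)\}\in(0,1)$. The policies form a finite-dimensional cube, which we equip with Lebesgue measure.

**Theorem 3.** *For almost every policy, the resulting law is in $\mathcal M$ and the following statements hold for every regime $\bar a$.*

*(a) If $m_0(m-d)\ge d_1$, then Assumption 4 holds, both bridges exist and $\psi$ is identified in $\mathcal M$.*

*(b) If $m_0(m-d)<d_1$, then $\delta>0$. Provided $E\{Y_{\bar a}\mid U(1)\}$ is not constant, $\psi$ is not identified in $\mathcal M$.*

*When $U(1)=M(1)$, the condition in (a) is equivalent to $m>d$.*

The theorem covers a Markov confounder, $U(t)=M(t)$. It also covers a confounder with unrestricted memory, $U(t)=\bar M(t)$, for which $d_t=d^t$. In both cases one extra category is enough, whatever the number of visits. The cost of memory falls on $F$, which needs at least $d$ categories in the first case and $d^K$ in the second.

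One can also evaluate regimes that themselves respond to the proxy, such as treating whenever the recorded score is high.

**Corollary 1.** *Suppose all variables are categorical, and Assumptions 1, 2, 4 and (R) hold. Suppose that, given $G(t)$, $Z(t)$ is drawn from a kernel $\kappa_t\{\cdot\mid U(t),C(t)\}$ that interventions on treatment leave unchanged. Then the mean outcome under every regime $A(t)=g_t\{H(t),Z(t)\}$ is identified under these assumptions.*

### 3.4 Identification with Short Follow-up

If decisions depend on the unmeasured history only through the current trait, $F$ need not be informative about that whole history. The outcome may still depend on all of it. Let $N(t)=\{X(t+1),Z(t+1)\}$ for $t<K$, and let $N(K)=F$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $M(t)$ be a function of $U(t)$ such that:*

*(i) the law of $Z(t)$ given $G(t)$ depends only on $\{M(t),C(t)\}$;*

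*(ii) the law of $A(t)$ given $\{G(t),Z(t)\}$ depends only on $\{M(t),H(t),Z(t)\}$;*

*(iii) for square-integrable $\nu\{M(t),H(t),A(t)\}$, $E\{\nu\mid N(t),H(t),A(t)\}=0$ implies $\nu=0$.*

*If bounded functions $D_t\in\mathcal D_t$ satisfy $E\{1+D_t\mid N(t),H(t),A(t)\ne a(t)\}=0$, then*
$$
\psi=E\Big\{IY\prod_{t=1}^K(1+D_t)\Big\}.
$$

## 4. Proximal Estimation

The noise functions must be estimated along with the bridges, and this requires a correction term. Suppose there is an outcome bridge $b$ and a treatment bridge of the form
$$
q=1+\sum_{j=1}^Jc_j\phi_j,\qquad \phi_j\in\mathcal N_{t_j},\quad c_j=c_j\{H(t_j)\}.
$$
Suppose also that there are functions $\rho_j\{H(t_j)\}$ with
$$
E\{c_jb-\rho_j\mid Z(t_j),C(t_j)\}=0, \tag{5}
$$
and that all these functions are bounded. Define
$$
\Xi=b+\sum_{j=1}^J\phi_j(c_jb-\rho_j).
$$

Given $n$ independent subjects, split the sample into a fixed number of folds of comparable size. Evaluate $\Xi$ in each fold using functions estimated from the other folds, with $\hat b\in\mathcal B$. Let $\hat\psi$ be the overall average, as in Chernozhukov et al. (2018). Write $r_b,r_c,r_\phi,r_\rho$ for the largest $L^2$ errors of the four kinds of estimate.

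**Theorem 4.** *Consider a law in $\mathcal M$.*

*(a) Suppose the functions above exist. For bounded working functions $\tilde b\in\mathcal B$, $\tilde c_j,\tilde\phi_j,\tilde\rho_j$ with the same arguments, and the corresponding $\tilde q$ and $\tilde\Xi$,*
$$
E(\tilde\Xi)-\psi=E\{(\tilde q-q)(\tilde b-b)\}
+\sum_jE\big[(\tilde\phi_j-\phi_j)\{(\tilde c_j-c_j)b-(\tilde\rho_j-\rho_j)\}\big]. \tag{6}
$$

*(b) Suppose further that the estimates are uniformly bounded with probability tending to one, their errors are $o_p(1)$, and*
$$
r_b(r_c+r_\phi)+r_\phi(r_c+r_\rho)=o_p(n^{-1/2}).
$$
*Then*
$$
n^{1/2}(\hat\psi-\psi)=n^{-1/2}\sum_{i=1}^n(\Xi_i-\psi)+o_p(1),
$$
*which converges in distribution to a centered normal law with variance $\operatorname{var}(\Xi)$.*

*(c) If the observed variables are categorical and $\delta=0$, then all the required functions exist and can be estimated with errors $O_p(n^{-1/2})$. The number of latent states need not be known.*

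By (6), the estimating function is unbiased if any one of the collections $(\phi,b)$, $(\phi,c)$ or $(b,c,\rho)$ is correct. For categorical data satisfying (B), Theorems 2 and 4 leave two possibilities: $\psi$ is either unidentified or estimable at the root-$n$ rate.

## 5. Discussion

A proxy that guides treatment is unusable as a negative control outcome, but it can identify joint effects by another route. This route is unavailable under the two-sided completeness conditions often imposed in proximal inference. If $E\{\phi(Z)\mid U\}=0$ forces $\phi=0$, there are no noise functions.

The results have limitations. Necessity in Theorem 2 is proved without covariates and is relative to $\mathcal M$. Additional assumptions, such as serially independent errors with a known number of latent classes, may identify $\psi$ even when $\delta>0$. The normal approximation in Theorem 4 is pointwise, and a weak response to noise should be expected to cause the usual difficulties of weak instruments. We have not derived the efficiency bound or studied finite-sample performance.

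## Appendix A. Proofs

### A.1 Preliminary Facts and Lemmas 1 and 2

Fix any regime $\bar a'$. By Assumption 1 and induction, the law of $\{\bar U(t),\bar X(t)\}$ restricted to $\{\bar A(t)=\bar a'(t)\}$ lies between $\eta^t$ times its law under $\bar a'$ and that law itself. The same holds at $t=K$ with $F$ included. Null sets and square integrability therefore transfer between observed and counterfactual laws.

By Assumption 2 and continuity of conditional expectation,
$$
E\{D\mid G(t)\}=0\quad\text{for }D\in\mathcal D_t. \tag{7}
$$
If $b$ is neutral, iterated expectation gives $E\{b\mid G(t),Z(t),A(t)\}=\beta_t$. This is a function of $G(t)$, so (7) shows that $b\perp\mathcal D$.

Applying (1) along any regime $\bar a'$ also gives
$$
E\{b(F_{\bar a'},\bar X_{\bar a'},\bar a')\mid U(1),X(1)\}=\beta_1=E\{b\mid G(1)\}. \tag{8}
$$
For $b\in\mathcal B$ and $\bar a'=\bar a$, the left side is $E\{Y_{\bar a}\mid U(1),X(1)\}$. In particular, $b^*$ is an outcome bridge with mean $\psi$.

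*Proof of Lemma 1.* For $\phi\in\mathcal N_t$, put $\nu=E\{\phi\mid M(t),C(t)\}$. Conditional independence gives $\nu=E\{\phi\mid M(t),G(t)\}$. Hence $E\{\nu\mid H(t)\}=0$, so $\nu=0$ and $E\{\phi\mid G(t)\}=0$. ∎

*Proof of Lemma 2.* Under (R), every function $\nu\{U(t),C(t),A(t)\}$ equals $\Gamma_t\beta_{t+1}$ for some $\beta_{t+1}$. Continue by solving $\Gamma_s\beta_{s+1}=\beta_s$ for $s=t+1,\dots,K$ and both values of $A(s)$. On treatment histories where the right side vanishes identically, choose the zero solution. Call $b=\beta_{K+1}$ a *lift* of $\nu$. It satisfies
$$
E\{b\mid G(t),Z(t),A(t)\}=\nu,\qquad
E\{b\mid G(s),Z(s),A(s)\}=\beta_s\quad(s>t). \tag{9}
$$
When Assumption 2 holds, a lift is therefore orthogonal to $\mathcal D_s$ for $s>t$.

Let $v_t\{U(t),\bar X(t)\}$ be the conditional mean outcome under $\bar a$ given the state at visit $t$. Let $b_t$ be a lift of
$$
1\{\bar A(t-1)=\bar a(t-1),\ A(t)\ne a(t)\}\,v_t,
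$$
and put $b^*=IY+\sum_tb_t\in\mathcal B$. After a departure from $\bar a$, (1) holds by (9). Before a departure, backward induction shows that both values of $A(t)$ give conditional mean $v_t$. Thus $b^*$ is neutral. ∎

### A.2 Theorem 1 and Example 1

*Proof of Theorem 1.* Let $b$ solve (2). Suppose (1) has been established at all visits after $t$, which is vacuous when $t=K$. Since treatment is binary,
$$
E\{b\mid G(t),Z(t),A(t)\}=\Gamma_t\beta_{t+1}=\beta_t+\nu A(t)
$$
for functions $\beta_t,\nu$ of $\{U(t),C(t)\}$. Both are square-integrable by positivity. For $D\in\mathcal D_t$, (2) and (7) give
$$
0=E(bD)=E\{\nu A(t)D\}.
$$
Assumption 4 yields $\nu=0$. By induction $b$ is neutral, and (8) completes the proof. ∎

*Verification of Example 1.* Assumption 1 is immediate. Each $\sigma_t$ is a fair sign, independent of the past and of the sum of the current readings, so $\sigma_t\in\mathcal N_t$. Multiplying either treatment probability at visit $s$ by $\sigma_s$ and averaging over that sign gives $\pm\lambda$. Hence, for bounded $c$ and square-integrable $\nu$,
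$$
E\big[\nu\{U(t)\}c\{Z(0)\}\sigma_1\cdots\sigma_{t-1}1\{\bar A(t-1)=\bar a'(t-1)\}\big]
=\pm\lambda^{t-1}E\big[\nu\{U_{\bar a'}(t)\}c\{Z(0)\}\big].
$$
Inserting $\sigma_tA(t)$ on the left multiplies the right side by $\lambda$.

The pair $\{U_{\bar a'}(t),Z(0)\}$ is bivariate normal with nonzero correlation. By completeness of the normal location family, the right side vanishes for all $c$ only if $\nu=0$. This proves Assumption 4, and also the condition of Lemma 1 with $M(t)=U(t)$.

For Assumption 3, set $T_{K+1}=Y$ and $T_t=(T_{t+1}-\alpha_t)/\theta_t$, with coefficients evaluated at the treatments received. Then $T_1$ is neutral with $\beta_1=U(1)$. The function $v_1(u)=E\{Y_{\bar a}\mid U(1)=u\}$ is affine, so $v_1(T_1)$ is neutral. It equals $Y$ when $I=1$. ∎

### A.3 Theorem 2

*Part (a).* For any outcome bridge $b$ and $D\in\mathcal D$,
$$
E(b)=E\{(1+D)b\}=E\{(1+D)IY\}+E\{b\,\Pi(1+D)\}.
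$$
Taking $b=b^*$ proves (4). If $\delta=0$, the last term tends to zero along a minimizing sequence, for every outcome bridge $b$. The stated formulas follow. They depend only on the observed distribution and hold at every law in $\mathcal M$ with that distribution.

*Part (b).* We proceed in five steps.

**Step 1: a null direction.** Let $b^\circ$ be the residual of $\Pi1$ after orthogonal projection onto the closure of $\Pi\mathcal D$. Then $b^\circ\in\mathcal B_0$ and $\|b^\circ\|=\delta$. Since $\Pi$ is self-adjoint and fixes $b^\circ$,
$$
b^\circ\perp\mathcal D,\qquad E(b^\circ)=E(b^\circ\,\Pi1)=\delta^2. \tag{10}
$$
This step does not use (B). It shows that $b^\circ$ is an outcome bridge for the outcome that is identically zero. By Theorem 1, Assumption 4 therefore implies $\delta=0$.

**Step 2: a new law for the states, proxies and treatments.** Write $o=(\bar z,\bar a')$ for a complete proxy and treatment history, and $o_t$ for its part through visit $t$. Let $\mu_t$ be the reference measure in (B) for visit $t$, and put $\mu=\mu_0\otimes\dots\otimes\mu_K$. Let $Q^{\bar a'}$ be the law of $\bar U$ under $\bar a'$.

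Let $p_t(o_t\mid\bar u)$ be the product of the conditional densities of $Z(0)$ and of $\{Z(s),A(s)\}$ for $1\le s\le t$, with $p_{-1}=1$. The joint law of $(\bar U,\bar Z,\bar A)$ is
$$
p_K(o\mid\bar u)\,Q^{\bar a'}(d\bar u)\,\mu(do).
$$

By (B), $\Gamma_K$ maps square-integrable functions of $(F,\bar A)$ to bounded functions. Thus $\beta^\circ=\Gamma_Kb^\circ$ is bounded, as are the functions $\beta_t^*$ associated with $b^*$ in (1). Define
$$
g_K(o)=\int\beta^\circ(u_K,\bar a')\,p_K(o\mid\bar u)\,Q^{\bar a'}(d\bar u).
$$
This is the bounded $\mu$-density of the signed measure $E[b^\circ1\{(\bar Z,\bar A)\in\cdot\,\}]$. Obtain $g_t(o_t)$ by integrating out the later coordinates. In particular, $g_{-1}=\delta^2$.

Put $\xi(u_1)=\{\beta_1^*(u_1)-\psi\}/\operatorname{var}(\beta_1^*)$, which is well defined and bounded by (B). Then $E(\xi)=0$ and $E(\xi\beta_1^*)=1$. Set
$$
p_t^\varepsilon=p_t+\varepsilon\,\xi(u_1)\,g_t(o_t),\qquad t=-1,0,\dots,K.
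$$
For small $|\varepsilon|$, these functions are bounded away from zero and infinity. They satisfy $\int p_t^\varepsilon\,d\mu_t=p_{t-1}^\varepsilon$.

Now generate $U(1)$ with density $p_{-1}^\varepsilon=1+\varepsilon\delta^2\xi$ relative to its original law. Keep $\Gamma_1,\dots,\Gamma_{K-1}$. Generate the observations at visit $t$ with conditional density $p_t^\varepsilon/p_{t-1}^\varepsilon$. The resulting joint law is $p_K^\varepsilon\,Q^{\bar a'}(d\bar u)\,\mu(do)$, and positivity holds.

**Step 3: a new law for the follow-up record.** For each $\bar a'$, define
$$
e_{\bar a'}(df)=\int\xi(u_1)\,\Gamma_K(df\mid u_K,\bar a')\,Q^{\bar a'}(d\bar u),
\qquad
k_{\bar a'}=\int b^\circ\,de_{\bar a'}=\int\xi\beta^\circ\,dQ^{\bar a'}.
$$
The signed measure $e_{\bar a'}$ has total mass zero and bounded density. For small $|\varepsilon|$,
$$
\Gamma_K^\varepsilon(df\mid u,\bar a')=\Gamma_K(df\mid u,\bar a')
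-\frac{\varepsilon\,\beta^\circ(u,\bar a')}{1+\varepsilon k_{\bar a'}}\,e_{\bar a'}(df)
$$
is therefore a probability kernel. Use it to generate $F$, and define interventions through these kernels. The new law satisfies Assumption 1.

**Step 4: the observed distribution is unchanged.** From the definitions,
$$
\int p_K^\varepsilon\,\Gamma_K\,dQ^{\bar a'}=\int p_K\,\Gamma_K\,dQ^{\bar a'}+\varepsilon g_Ke_{\bar a'},
\qquad
\int p_K^\varepsilon\,\beta^\circ\,dQ^{\bar a'}=(1+\varepsilon k_{\bar a'})g_K .
$$
The two perturbations cancel, so
$$
\int p_K^\varepsilon\,\Gamma_K^\varepsilon\,dQ^{\bar a'}=\int p_K\,\Gamma_K\,dQ^{\bar a'}.
$$

**Step 5: the remaining assumptions and the effect.** By Step 4, the spaces $\mathcal N_t$ are unchanged. Let $\phi\in\mathcal N_t$. Assumption 2 for the original law gives $\int\phi p_t\,d\mu_t=0$ almost everywhere. By (10), $E(b^\circ c\phi)=0$ for every bounded $c\{H(t)\}$, so $\int\phi g_t\,d\mu_t=0$ almost everywhere as well. Hence $\int\phi p_t^\varepsilon\,d\mu_t=0$, which is Assumption 2 for the new law.

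By (8), $\int b^*\,de_{\bar a'}=E(\xi\beta_1^*)=1$ for every $\bar a'$. The function $b^\varepsilon=b^*+\varepsilon b^\circ\in\mathcal B$ thus satisfies $\int b^\varepsilon\,de_{\bar a'}=1+\varepsilon k_{\bar a'}$. It follows that
$$
\Gamma_K^\varepsilon b^\varepsilon=\beta_K^*+\varepsilon\beta^\circ-\varepsilon\beta^\circ=\beta_K^* .
$$
The earlier kernels are unchanged, so $b^\varepsilon$ is neutral under the new law and Assumption 3 holds. By (8) and Step 4, the new counterfactual mean is $E(b^\varepsilon)=\psi+\varepsilon\delta^2$. ∎

### A.4 Theorem 3

Every joint probability is a polynomial in the policy, and a nonzero polynomial vanishes only on a Lebesgue null set. We use this fact finitely many times.

When treatments are fair coin tosses, condition 3 gives rank $d$ for the joint probability matrix of $M(t)$ and $\bar Z(t-1)$ within every treatment history. The same is therefore true for almost every policy. Lemmas 1 and 2 then place the law in $\mathcal M$. Within each treatment history, $\mathcal N_t$ is the null space of $\kappa_t$.

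Choose a basis $\phi_1,\dots,\phi_{m-d}$ of this null space and put $\phi_0=1$. These functions are linearly independent, because $\kappa_t\phi_0\neq0$. Fix $t$ and a history $\bar a'(t-1)$. For values $h$ of $\bar Z(t-1)$ and $u$ of $U(t)$, define
$$
R_{(h,j),u}=E\big[1\{U(t)=u,\ \bar Z(t-1)=h,\ \bar A(t-1)=\bar a'(t-1)\}\,A(t)\,\phi_j\{Z(t)\}\big].
$$
Use fair coins before visit $t$, and a treatment probability $\pi(u,h,z)$ at visit $t$. Writing $M(u)$ for the trait in state $u$, we have
$$
R_{(h,j),u}=P\{u,h,\bar a'(t-1)\}\sum_z\phi_j(z)\,\kappa_t\{z\mid M(u)\}\,\pi(u,h,z).
$$
The first factor and all entries of $\kappa_t$ are positive. For each $(u,h)$, the linear map from $\pi(u,h,\cdot)$ to the entries with $j=0,\dots,m-d$ is therefore onto. Different pairs $(u,h)$ use separate coordinates of the policy. Hence the attainable matrices $R$ contain an open set.

*Part (a).* There are $m_0m^{t-1}(m-d)\ge d_1m^{t-1}\ge d_t$ rows with $j\ge1$. They have full column rank for some policy, and hence for almost every policy. This is Assumption 4 for the given visit and history. Appendix A.3 gives $\delta=0$. The infimum in (3) is attained because $\mathcal D$ is finite-dimensional, and $b^*$ is an outcome bridge.

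*Part (b).* Take $t=1$ and replace $A(1)$ by $1\{A(1)\ne a(1)\}$ in the definition of $R$. The open set argument is unchanged. To the $m_0(m-d)$ rows with $j\ge1$, append the sum of the rows with $j=0$. The resulting matrix has at most $d_1$ rows and also ranges over an open set. It thus has full row rank for almost every policy.

There is then a function $\nu\{U(1)\}$ such that
$$
E[\nu\,1\{A(1)\ne a(1)\}D]=0\quad(D\in\mathcal D_1),\qquad E[\nu\,1\{A(1)\ne a(1)\}]=1 .
$$
Let $b$ be a lift of $\nu\,1\{A(1)\ne a(1)\}$. By (9), $b\in\mathcal B_0$, $b\perp\mathcal D$ and $E(b)=1$. For every $D\in\mathcal D$,
$$
1=E\{b\,\Pi(1+D)\}\le\|b\|\,\|\Pi(1+D)\|,
$$
so $\delta>0$. The density conditions in (B) hold, and Theorem 2(b) applies.

Finally, conditions 1 and 3 force $m\ge d$ and $m_0\ge d$. If $d_1=d$, then $m_0(m-d)\ge d_1$ holds exactly when $m>d$. ∎

### A.5 Corollary 1 and Proposition 1

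*Proof of Corollary 1.* It suffices to identify
$$
E[Y_{\bar a}1\{\bar X_{\bar a}=\bar x,\ \bar Z_{\bar a}=\bar z\}] \tag{11}
$$
for all $(\bar a,\bar x,\bar z)$. The mean under a dynamic regime is the sum of (11) over the triples consistent with it.

Start from $B_{K+1}=w_{K+1}=Y1\{\bar X=\bar x\}$, and read $G(K+1)$ as the full data. For $t=K,\dots,1$, choose $b_t(F,\bar X,\bar A)$ that vanishes when $A(t)=a(t)$, is orthogonal to $\mathcal D_s$ for $s>t$, and makes
$$
B_t'=1\{A(t)=a(t)\}B_{t+1}+b_t
$$
orthogonal to $\mathcal D_t$. Put $B_t=1\{Z(t)=z(t)\}B_t'$. These requirements involve only the observed distribution. We show by induction that they can be met, and that every choice gives $E\{B_t\mid G(t)\}=w_t$, where
$$
w_t=\kappa_t\{z(t)\mid U(t),C(t)\}\,w_t',\qquad w_t'=(\Gamma_tw_{t+1})\{U(t),C(t),a(t)\}.
$$

Suppose the claim holds at $t+1$. By (7) and (9), a lift of $1\{A(t)\ne a(t)\}w_t'$ meets the requirements for $b_t$.

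For any admissible $b_t$, the induction in the proof of Theorem 1 shows that $E\{b_t\mid G(t),Z(t),A(t)\}$ is a function of $\{U(t),C(t),A(t)\}$. The same is then true of $E\{B_t'\mid G(t),Z(t),A(t)\}$, which equals $w_t'$ when $A(t)=a(t)$. Orthogonality to $\mathcal D_t$ and Assumption 4 show that it equals $w_t'$ for both treatments. Averaging over $Z(t)$ proves the claim at $t$.

The recursion for $w_t$ is the g-formula for (11). Hence (11) equals $E[1\{Z(0)=z(0)\}B_1]$. ∎

*Proof of Proposition 1.* Assumption 1 and (i) give $N(t)\perp Z(t)\mid G(t),A(t)$. By (i), (ii) and Bayes' rule, the law of $Z(t)$ given $\{G(t),A(t)\}$ depends only on $\{M(t),H(t),A(t)\}$. Therefore
$$
E\{1+D_t\mid G(t),A(t),N(t)\}=\nu\{M(t),H(t),A(t)\}
$$
for some bounded $\nu$. The equation for $D_t$ and (iii) imply $\nu\,1\{A(t)\ne a(t)\}=0$.

Put $q_t=(1+D_t)1\{A(t)=a(t)\}$. By (7), $E\{q_t\mid G(t)\}=1$. With $v_t$ as in the proof of Lemma 2 and $v_{K+1}=Y$, Assumption 1 gives
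$$
E\{q_tv_{t+1}\mid G(t)\}=v_t\quad\text{on }\{\bar A(t-1)=\bar a(t-1)\}.
$$
Iterating from $t=K$ to $t=1$ yields $E(Y\prod_tq_t)=E(v_1)=\psi$. ∎

### A.6 Theorem 4

*Part (a).* Theorem 2 gives $E(b)=\psi$. Since $\tilde b-b\in\mathcal B_0$ and $\Pi q=0$, we have $E\{q(\tilde b-b)\}=0$. Hence
$$
E(\tilde\Xi)-\psi=E\{(\tilde q-q)(\tilde b-b)\}+\sum_jE\{\tilde\phi_j(\tilde c_jb-\tilde\rho_j)\}.
$$
By (2) and the definition of $\mathcal N_{t_j}$, $E\{\phi_j(\tilde c_jb-\tilde\rho_j)\}=0$. By (5), $E\{(\tilde\phi_j-\phi_j)(c_jb-\rho_j)\}=0$. Subtracting these two expressions from the $j$th summand gives (6).

*Part (b).* Condition on the data outside a given fold. Boundedness and consistency imply $\|\hat\Xi-\Xi\|=o_p(1)$. By Chebyshev's inequality, the centered fold average of $\hat\Xi-\Xi$ is $o_p(n^{-1/2})$. By (6) and the Cauchy–Schwarz inequality, its conditional mean is
$$
O_p\{r_b(r_c+r_\phi)+r_\phi(r_c+r_\rho)\}=o_p(n^{-1/2}).
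$$
Summing over folds proves the expansion, and the central limit theorem applies.

*Part (c).* The space $\mathcal N_t$ is the null space of the joint probability matrix with rows indexed by $H(t)$ and columns by $\{Z(t),C(t)\}$. Take the $\phi_j$ to be the columns of the orthogonal projectors onto these null spaces.

Equation (2), the equation $\Pi q=0$ and (5) are now finite linear systems for $b$, $c$ and $\rho$. The first is solved by $b^*$, and the second is solvable because $\delta=0$. For the third, (2) shows that $E\{c_jb\mid Z(t_j),C(t_j)\}$ is orthogonal to the kernel of $\phi\mapsto E\{\phi\mid H(t_j)\}$. It therefore lies in the range of the adjoint, which is (5).

Write each system in terms of joint probabilities and take its minimum-norm solution. The coefficients are polynomials in the cell probabilities and the quantities already computed. Replace probabilities by empirical frequencies, and set singular values below $n^{-1/4}$ to zero before forming each projector or pseudo-inverse.

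Inductively, each estimated matrix has error $O_p(n^{-1/2})$. Truncation recovers its true rank with probability tending to one and preserves this order of error. The pseudo-inverse is locally Lipschitz among matrices of a fixed rank (Wedin, 1973). All projectors and solutions therefore have errors $O_p(n^{-1/2})$. ∎
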